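\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textnormal{(\roman*)},leftmargin=*}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathcal V}
\newcommand{\Sol}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\rk}{r_{\rm KKT}}
\newcommand{\mlog}{\mu_{\log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ri}{ri}
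\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rge}{range}

\title{A Sharp Logarithmic KKT Error Bound from Primal and Dual\\ Error Bounds in Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the local error bounds of a convex composite problem and of its Fenchel dual say about the KKT system. Li and Li showed that the two bounds together are equivalent to KKT metric subregularity when the composite matrix has full row rank and the smooth term is strongly convex.

We drop both assumptions. We require only that the solution sets have finite asymmetry about the reference point, as is the case at every relative interior point of bounded solution sets. The two error bounds then imply that the distance to the KKT set is $O(r\log(1/r))$, where $r$ is the KKT residual. The logarithm cannot be removed, and we find its optimal coefficient. For unique solutions, this coefficient is the geometric mean of the two error-bound moduli multiplied by $\min_{s>0}\cosh(s)/s=1.5088\ldots$

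As a consequence, the equivalence with metric subregularity holds at such points under full row rank alone, and for arbitrary matrices when the data are semialgebraic. We apply the results to analysis-type regularization and to primal--dual proximal methods.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the convex composite problem
\begin{equation}\label{eq:P}
\min_{v\in\R^n}\;F(v):=f_1(v)+f_2(Av+b)\tag{P}
\end{equation}
and its Fenchel dual
\begin{equation}\label{eq:D}
\min_{x\in\R^m}\;d(x):=f_2^*(x)+f_1^*(-A^\top x)-\ip bx.\tag{D}
\end{equation}
Here $A\in\R^{m\times n}$, $b\in\R^m$, the function $f_1:\R^n\to\R$ is convex and differentiable, and $f_2:\R^m\to(-\infty,+\infty]$ is proper, closed, and convex.

Three error bounds are attached to this pair: one for \eqref{eq:P}, one for \eqref{eq:D}, and one for the KKT system. The first two can be studied with the tools available for a single minimization problem. The third, metric subregularity of the KKT mapping, is the one that yields linear convergence of primal--dual methods. We ask what the first two imply about the third.

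\subsection{Related work}

For a single convex function, a subdifferential error bound is equivalent to quadratic growth \cite{AG,BNPS}. It is also equivalent to the proximal-gradient error bound when the smooth part has a Lipschitz gradient \cite{DL}. Cui, Sun, and Toh \cite{CST} pointed out that, without polyhedrality, Lipschitzian stability of the KKT solution mapping is more restrictive than that of both the primal and the dual solution mappings.

The closest work is that of Li and Li \cite[Corollaries 3.18--3.20]{LL}, whose setting we adopt. They prove that KKT metric subregularity is equivalent to the primal local error bound if $A$ has full row rank and $\nabla f_1$ is locally Lipschitz, and to the dual local error bound if $f_1$ is strongly convex. If $A$ has full row rank and $f_1$ is strongly convex, it is equivalent to the two bounds together. Their general implication from the two bounds to subregularity \cite[Theorem 3.11]{LL} assumes that the KKT residual dominates both the primal and the dual residual.

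More is known for conic and matrix models. Ding, Sun, and Zhang \cite{DSZ} characterized robust isolated calmness for $C^2$-cone reducible programs by a second-order sufficient condition and the strict Robinson condition. Cui and Sun \cite{CS} identified the latter with a dual second-order condition for nuclear-norm problems. Building on the smoothed gap studied by Fercoq \cite{Fercoq}, Ding, Lu, and Yang \cite{DLY} showed for conic programs that subregularity is equivalent to uniform quadratic growth of the primal and dual augmented Lagrangians. They verified this growth under strict complementarity and a quadratic facial condition, and extended the argument to a class of composite problems. Li et al.\ \cite{LHLGY} characterized growth of the smoothed gap of conic quadratic programs by two uniform error bounds, and Jiang \cite{Jiang} treated semidefinite programs. The conditions in \cite{DLY,LHLGY} involve a KKT pair and must hold uniformly over nearby pairs. They are not properties of $F$ or of $d$ alone.

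Two ideas used below come from other fields. Summing a bounded increment over geometric scales is the classical way to obtain the $t\log(1/t)$ modulus of continuity of Zygmund functions \cite{Zygmund}. Our extremal examples are modeled on the twisting map $t\mapsto t\log|t|$ of Kalton and Peck \cite{KP}, from which Androulakis, Cazacu, and Kalton \cite{ACK} built convex functions on the plane. We are not aware of an earlier logarithmic KKT error bound of the kind proved here.

\subsection{Main contributions and outline}

Fix a KKT pair $(\bar v,\bar x)$. Let $\mu_P$ and $\mu_D$ be the moduli of the subdifferential error bounds of $F$ at $\bar v$ and of $d$ at $\bar x$. Let $a_P$ and $a_D$ be the asymmetries of the primal and dual solution sets about these points (Definition~\ref{def:balanced}). The asymmetries vanish for unique solutions, and are finite at relative interior points of bounded solution sets. Put
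\[
c_*:=\min_{s>0}\frac{\cosh s}{s}=1.5088\ldots
\]
Our main result, Theorem~\ref{thm:main}, states that if $\mu_P,\mu_D,a_P,a_D$ are finite, then
\[
\dist\bigl((v,x),\Sol\bigr)\le\Bigl(c_*\sqrt{(1+a_P)(1+a_D)\,\mu_P\mu_D}+o(1)\Bigr)\,r\log\frac1r
\]
as $(v,x)\to(\bar v,\bar x)$ and $r\to0$. Here $\Sol$ is the KKT set and $r$ is the KKT residual of $(v,x)$. No rank condition, strong convexity, Lipschitz gradient, strict complementarity, or residual comparison is assumed.

Theorem~\ref{thm:sharp} shows that the coefficient is attained for all positive moduli and all possible finite asymmetries. In particular, subregularity can fail when $F$ and $d$ are both strongly convex. On the relative boundary of a bounded KKT set, the optimal order becomes $\sqrt r$.

We also extend the simultaneous equivalence of \cite[Corollary 3.20]{LL}, whose hypotheses force $a_P=a_D=0$. At points of finite asymmetry, subregularity always implies both local error bounds. The converse holds if $A$ has full row rank or if the data are semialgebraic. Apart from $A=0$, the matrices of full row rank are the only ones for which it holds for all data.

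Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} concludes. Supporting proofs are in the appendices.

\subsection{Notation}

All norms are Euclidean, and $\B(z,\rho)$ is a closed ball. For a convex set $\Omega$, we write $\ri\Omega$, $\rec\Omega$, $\delta_\Omega$, and $\sigma_\Omega$ for its relative interior, recession cone, indicator, and support function. We set $\inf\emptyset=+\infty$. The letter $C$ denotes a positive constant that is independent of the running variables and may change from line to line.

\section{Preliminaries and problem setting}\label{sec:prelim}

This section defines the error bounds, their moduli, and the geometric condition on the solution sets. It then rewrites the problem in a form that is symmetric in the primal and dual variables.

\subsection{The reduced KKT mapping, residuals, and error bounds}

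Let $\V:=\arg\min F$ and $\Lambda:=\arg\min d$. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The functions $F$ and $d$ are proper, $\V$ and $\Lambda$ are nonempty, and $\min F+\min d=0$.
\end{assumption}

As in \cite{LL}, the reduced KKT mapping and its residual are
\[
\M(v,x):=\begin{pmatrix}\nabla f_1(v)+A^\top x\\ Av+b-\partial f_2^*(x)\end{pmatrix},
\qquad \rk(v,x):=\dist(0,\M(v,x)).
\]
By the Fenchel--Young equality, $\Sol:=\M^{-1}(0)$ equals $\V\times\Lambda$; see \cite[Proposition 2.2]{LL}. We fix $\bar z=(\bar v,\bar x)\in\Sol$. With $G:=f_2(A\cdot+b)$, define
\[
r_P(v):=\prox_G(v-\nabla f_1(v))-v,\qquad
r_F(v):=\dist(0,\partial F(v)),\qquad r_D(x):=\dist(0,\partial d(x)).
\]
The mapping $r_P$ is continuous and vanishes exactly on $\V$.

\begin{definition}[Local error bounds and metric subregularity]
The \emph{primal local error bound} holds at $\bar v$ if $\dist(v,\V)\le\kappa_P\|r_P(v)\|$ for some $\kappa_P>0$ and all $v$ near $\bar v$. The \emph{dual local error bound} holds at $\bar x$ if $\dist(x,\Lambda)\le\kappa_Dr_D(x)$ for some $\kappa_D>0$ and all $x$ near $\bar x$. The mapping $\M$ is \emph{metrically subregular} at $\bar z$ (for $0$) if $\dist(z,\Sol)\le\kappa\,\rk(z)$ for some $\kappa>0$ and all $z$ near $\bar z$.
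\end{definition}

Let $\omega(r):=r\max\{1,\log(1/r)\}$, with $\omega(0)=0$ and $\omega(+\infty)=+\infty$. This function is increasing.

\begin{definition}[Moduli]
We set
\begin{align*}
\mu_P&:=\inf\{\kappa>0:\ \dist(v,\V)\le\kappa\, r_F(v)\text{ for all $v$ near }\bar v\},\\
\mu_D&:=\inf\{\kappa>0:\ \dist(x,\Lambda)\le\kappa\, r_D(x)\text{ for all $x$ near }\bar x\},\\
\mlog&:=\inf\{K>0:\ \dist(z,\Sol)\le K\,\omega(\rk(z))\text{ for all $z$ near }\bar z\}.
\end{align*}
\end{definition}

In all these estimates it suffices to consider residuals below an arbitrary positive threshold, since the left-hand sides tend to zero at the reference point. In particular, metric subregularity implies $\mlog=0$. The dual local error bound means that $\mu_D<\infty$. The next proposition collects known facts \cite{AG,BNPS,DL}. We include a proof because the exact constant in (iii) matters.

\begin{proposition}\label{prop:basic}
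The following statements hold.
\begin{enumerate}
\item If the primal local error bound holds at $\bar v$ with constant $\kappa_P$, then $\mu_P\le\kappa_P$.
\item If $\mu_P<\infty$ and $\nabla f_1$ is Lipschitz near $\bar v$, then the primal local error bound holds at $\bar v$.
\item If $\dist(v,\V)\le\kappa\,r_F(v)$ on $\B(\bar v,\rho)$, then $\dist^2(v,\V)\le2\kappa\,(F(v)-\min F)$ on $\B(\bar v,\rho)$. The same is true for $d$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

\subsection{Balanced solutions}

We measure the position of a point in a solution set by a version of Minkowski's coefficient of asymmetry; compare \cite{BF}.

\begin{definition}[Asymmetry and balanced solutions]\label{def:balanced}
For a closed convex set $\Omega$ and $y\in\Omega$, let
\[
a(\Omega,y):=\inf\{a>0:\ y-\Omega\subseteq a(\Omega-y)\}.
\]
Put $a_P:=a(\V,\bar v)$ and $a_D:=a(\Lambda,\bar x)$. We call $\bar z$ \emph{balanced} if $a_P$ and $a_D$ are finite.
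\end{definition}

\begin{proposition}\label{prop:asym}
The number $a(\Omega,y)$ belongs to $\{0\}\cup[1,+\infty]$, and it is zero if and only if $\Omega$ is affine. It is finite if and only if $y\in\ri\Omega$ and $\rec\Omega$ is a linear subspace.
\end{proposition}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

Thus every point of $\ri\Sol$ is balanced when $\V$ and $\Lambda$ are bounded. If $f_1$ is strongly convex and $A$ has full row rank, both sets are singletons and $a_P=a_D=0$.

\subsection{Normalization and primal--dual symmetry}\label{subsec:normal}

Replace $b$ by $0$, and replace $f_1$ and $f_2$ by
\[
v\mapsto f_1(\bar v+v)-f_1(\bar v)-\ip{\nabla f_1(\bar v)}v,\qquad
y\mapsto f_2(A\bar v+b+y)-f_2(A\bar v+b)-\ip{\bar x}y.
\]
Since $\nabla f_1(\bar v)+A^\top\bar x=0$, this only translates $F$, $d$, $\M$, and the residuals, and subtracts the optimal values from $F$ and $d$. In the lemmas, and in proofs of general statements, we therefore assume that $\bar z=0$, $b=0$, and that $f_1,f_2$ are nonnegative and vanish at $0$. Define
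\[
\varphi(v,u):=f_1(v)+f_2(Av+u),\qquad \psi(p,x):=\varphi^*(p,x)=f_1^*(p-A^\top x)+f_2^*(x).
\]
These functions are closed, convex, nonnegative, and zero at the origin. Moreover, $F=\varphi(\cdot,0)$ and $d=\psi(0,\cdot)$. The inclusions $(p,x)\in\partial\varphi(v,u)$ and $(p,-u)\in\M(v,x)$ are equivalent, so
\begin{equation}\label{eq:res}
\rk(v,x)=\inf\{\|(p,u)\|:\ (p,x)\in\partial\varphi(v,u)\},
\end{equation}
with attainment when the infimum is finite. Fenchel's inequality gives
\begin{equation}\label{eq:support}
\varphi(v,u)\ge\sigma_\Lambda(u)\ge0,\qquad \psi(p,x)\ge\sigma_\V(p)\ge0.
\end{equation}

All these properties are invariant under the exchange
\[
\bigl(\varphi(v,u),\,v,\,u,\,F,\,\V\bigr)\longleftrightarrow\bigl(\psi(p,x),\,x,\,p,\,d,\,\Lambda\bigr).
\]
The lemmas below use only these properties. Each of them therefore has a dual version, which we invoke by \emph{symmetry}.

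For $y\in\R^n$, write $y=y^\parallel+y^\perp$ for the orthogonal decomposition with $y^\parallel\in\spn\V$. For $y\in\R^m$, the same notation refers to $\spn\Lambda$.

\begin{lemma}\label{lem:geometry}
Let $\bar z$ be balanced. For all sufficiently small $\rho>0$, the following hold.
\begin{enumerate}
\item $\dist(v,\V)=\|v^\perp\|$ if $\|v\|\le\rho$, and $\dist(x,\Lambda)=\|x^\perp\|$ if $\|x\|\le\rho$.
\item $\varphi(v,u)\ge2\rho\|u^\parallel\|$ and $\psi(p,x)\ge2\rho\|p^\parallel\|$ for all $v,u,p,x$.
\item If $(p,x)\in\partial\varphi(v,u)$, $\|v\|\le\rho$, and either $\|x\|\le\rho$ or $u^\parallel=0$, then
\[
\varphi(v,u)+\psi(p,x)\le2\,\|(p,u)\|\,\|(v^\perp,x^\perp)\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

The condition on the recession cones acts as a constraint qualification, in the following way.

\begin{lemma}\label{lem:value}
Suppose that $\rec\Lambda$ is a subspace. Fix $\rho>0$, and put $\pi(u):=\min_{\|v\|\le\rho}\varphi(v,u)$ and $U:=\spn\dom\pi$. Then $0\in\ri\dom\pi$, $\dom\varphi\subseteq\R^n\times U$, and $\sigma_\Lambda\le C\|\cdot\|$ on $U$. Moreover, there is $\tau>0$ such that
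\[
\pi(w)\le\sigma_\Lambda(w)+\tfrac12\rho\tau\qquad\text{for all }w\in U\text{ with }\|w\|=\tau.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

\section{KKT error bounds and primal--dual local error bounds}\label{sec:main}

We begin with the passage from the KKT system to the two problems. We then prove the logarithmic converse, show that it is optimal, and derive the equivalence results.

\subsection{From KKT metric subregularity to local error bounds}

The first lemma turns a bound in terms of $\rk$ into a bound in terms of $\varphi$. Its conclusion is a form of quadratic growth of the augmented Lagrangian at the single multiplier $\bar x$; compare \cite[Theorem 1]{DLY}.

\begin{lemma}\label{lem:linear}
Suppose that $\dist(v,\V)\le\kappa\,\rk(v,x)$ for all $(v,x)$ near $0$. Then there is $\epsilon>0$ such that
\begin{equation}\label{eq:Plin}
\dist(v,\V)\le C\bigl(\|u\|+\sqrt{\varphi(v,u)}\bigr)\qquad(\|v\|\le\epsilon,\ u\in\R^m),
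\end{equation}
and $\mu_P<\infty$. Symmetrically, if $\dist(x,\Lambda)\le\kappa\,\rk(v,x)$ near $0$, then $\mu_D<\infty$ and
\begin{equation}\label{eq:Dlin}
\dist(x,\Lambda)\le C\bigl(\|p\|+\sqrt{\psi(p,x)}\bigr)\qquad(\|x\|\le\epsilon,\ p\in\R^n).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

This yields the local error bounds without the continuous selections assumed in \cite[Theorems 3.4 and 3.9]{LL}.

\begin{theorem}\label{thm:necessity}
Let $\M$ be metrically subregular at $\bar z$. Then $\mu_P<\infty$, and the dual local error bound holds at $\bar x$. If $\bar z$ is balanced, or if $\nabla f_1$ is Lipschitz near $\bar v$, then the primal local error bound holds at $\bar v$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\subsection{From local error bounds to a logarithmic KKT error bound}

Growth of $F$ controls $\varphi(v,u)$ only at $u=0$. We first extend it to $u\ne0$, at the price of terms of first order in $u$.

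\begin{lemma}\label{lem:penalty}
Suppose that $\rec\Lambda$ is a subspace and that $\dist^2(v,\V)\le2\kappa F(v)$ for $\|v\|\le\rho$. Then there is $\eta>0$ such that
\[
\frac1{2\kappa}\dist^2(v,\V)\le\varphi(v,u)+\sigma_\Lambda(-u)+\rho\|u\|
\]
whenever $(v,u)\in\dom\varphi$, $\|v\|\le\rho$, and $\dist(v,\V)\le\eta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

For a given $\rho>0$, introduce the convex function
\[
\Phi(v,u):=\inf_{w\in\R^m}\{\varphi(v,w)+\rho\|w-u\|\}.
\]
The next lemma shows that the primal error bound controls $\Phi$ from below, while the dual error bound provides points at which $\Phi$ is small.

\begin{lemma}\label{lem:Phi}
Let $\bar z$ be balanced, and let $k_P>(1+a_D)\mu_P$ and $k_D>(1+a_P)\mu_D$ be finite. For every sufficiently small $\rho>0$, there is $\eta\in(0,\rho]$ with the following properties.
\begin{enumerate}
\item If $\|v\|\le\rho$, then $\|v^\perp\|\min\{\|v^\perp\|,\eta\}\le2k_P\Phi(v,0)$. In particular, $\|v^\perp\|\le C\sqrt{\Phi(v,0)}$.
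\item If $u=u^\perp$ and $\|u\|\le\eta/(2k_D)$, then there are $v\in\B(0,\rho)$ and $w\in\R^m$ such that
\[
\Phi(v,u)\le\varphi(v,w)+\rho\|w-u\|\le\tfrac12k_D\|u\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

We can now prove the main result.

\begin{theorem}[Logarithmic KKT error bound]\label{thm:main}
Let $\bar z\in\Sol$ be balanced. Suppose that $\mu_P$ and $\mu_D$ are finite, as is the case when the primal and dual local error bounds hold at $\bar v$ and $\bar x$. Then
\begin{equation}\label{eq:main}
\mlog\le c_*\sqrt{(1+a_P)(1+a_D)\,\mu_P\mu_D}.
\end{equation}
That is, for every $K$ larger than the right-hand side, all $z$ near $\bar z$ satisfy
\[
\dist(z,\Sol)\le K\,\omega\bigl(\rk(z)\bigr).
\]
\end{theorem}

\begin{proof}
Take $k_P,k_D,\rho,\eta$ as in Lemma~\ref{lem:Phi}, with $\rho$ small enough for Lemma~\ref{lem:geometry}. Put
\[
\gamma:=\sqrt{k_Pk_D},\qquad t_0:=\min\{1,\ \eta/(2k_D),\ \eta/\gamma\}.
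\]

\emph{Step 1: opposite perturbations.} Fix a unit vector $e=e^\perp\in\R^m$. For $0<|t|\le t_0$, Lemma~\ref{lem:Phi}(ii) gives $v_t\in\B(0,\rho)$ with $\Phi(v_t,te)\le k_Dt^2/2$. Set $h(t):=v_t^\perp/t$.

Let $s,t\in(0,t_0]$ and $\hat v:=(tv_s+sv_{-t})/(s+t)$. The same convex combination of $se$ and $-te$ is zero. Hence, by convexity,
\[
2k_P\Phi(\hat v,0)\le\gamma^2\,\frac{ts^2+st^2}{s+t}=\gamma^2st\le\eta^2.
\]
Lemma~\ref{lem:Phi}(i) now gives $\|\hat v^\perp\|\le\gamma\sqrt{st}$. Since $\hat v^\perp=\frac{st}{s+t}\bigl(h(s)-h(-t)\bigr)$, we obtain
\begin{equation}\label{eq:twopoint}
\|h(s)-h(-t)\|\le\gamma\,\frac{s+t}{\sqrt{st}}=2\gamma\cosh\Bigl(\frac12\log\frac ts\Bigr).
\end{equation}

\emph{Step 2: summation over scales.} Let $s_*$ minimize $\cosh(s)/s$ on $(0,\infty)$, and put $q:=\exp(2s_*)$. For $t$ of either sign with $0<q|t|\le t_0$, inequality \eqref{eq:twopoint} yields
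\[
\|h(t)-h(-qt)\|\le2\gamma\cosh s_*=c_*\gamma\log q.
\]
Given $0<|t|\le t_0$, let $N\ge0$ be the largest integer with $q^N|t|\le t_0$. Then $N\log q\le\log(1/|t|)$ and $\|h((-q)^Nt)\|\le q\rho/t_0$. Adding the $N$ increments between $t$ and $(-q)^Nt$, we find
\begin{equation}\label{eq:chain}
\|v_t^\perp\|\le c_*\gamma\,|t|\log\frac1{|t|}+\frac{q\rho}{t_0}\,|t|.
\end{equation}
This bound does not depend on $e$.

\emph{Step 3: arbitrary points.} Let $\|v\|\le\rho$, $0<r\le t_0$, and $\|u\|\le r$. We claim that
\begin{equation}\label{eq:Plog}
\|v^\perp\|\le c_*\gamma\,\|u\|\log\frac1r+C\bigl(r+\sqrt{\varphi(v,u)}\bigr).
\end{equation}
By Lemma~\ref{lem:geometry}(ii), $\Phi(v,u^\perp)\le\varphi(v,u)+\rho\|u^\parallel\|\le2\varphi(v,u)$. If $s:=\|u^\perp\|$ is zero, the claim follows from Lemma~\ref{lem:Phi}(i). Otherwise take $e:=u^\perp/s$ in Step 1. Convexity gives
\[
\Phi\bigl(\tfrac12(v+v_{-s}),0\bigr)\le\varphi(v,u)+\tfrac14k_Ds^2,
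\]
so $\|v^\perp+v_{-s}^\perp\|\le C(s+\sqrt{\varphi(v,u)})$ by Lemma~\ref{lem:Phi}(i). The claim follows from \eqref{eq:chain} and
\[
s\log\frac1s=s\log\frac1r+s\log\frac rs\le\|u\|\log\frac1r+r.
\]
Primal--dual symmetry exchanges $k_P$ and $k_D$ and leaves $\gamma$ unchanged. After decreasing $t_0$ if necessary, we therefore also have
\begin{equation}\label{eq:Dlog}
\|x^\perp\|\le c_*\gamma\,\|p\|\log\frac1r+C\bigl(r+\sqrt{\psi(p,x)}\bigr)
\end{equation}
whenever $\|x\|\le\rho$, $0<r\le t_0$, and $\|p\|\le r$.

\emph{Step 4: the KKT residual.} Let $z=(v,x)\in\B(0,\rho)$ have residual $r:=\rk(z)\in(0,t_0]$. By \eqref{eq:res}, there is $(p,u)$ of norm $r$ with $(p,x)\in\partial\varphi(v,u)$. Put $D:=\dist(z,\Sol)=\|(v^\perp,x^\perp)\|$. Lemma~\ref{lem:geometry}(iii) gives $\varphi(v,u)+\psi(p,x)\le2rD$. Combining \eqref{eq:Plog} and \eqref{eq:Dlog} by the triangle inequality in $\R^2$, we get
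\[
D\le c_*\gamma\,r\log\frac1r+C\bigl(r+\sqrt{rD}\bigr).
\]
For $\theta\in(0,1)$ we have $C\sqrt{rD}\le\theta D+C^2r/(4\theta)$, and so
\[
(1-\theta)D\le c_*\gamma\,r\log\frac1r+\Bigl(C+\frac{C^2}{4\theta}\Bigr)r.
\]
Thus, for each $K>c_*\gamma$, the bound $D\le K\omega(r)$ holds once $r$ is small enough. This shows that $\mlog\le c_*\gamma$. Finally, let $k_P\downarrow(1+a_D)\mu_P$ and $k_D\downarrow(1+a_P)\mu_D$.
\end{proof}

Propositions~\ref{prop:basic}(i) and~\ref{prop:asym} give the following concrete form.

\begin{corollary}\label{cor:bounded}
Let $\V$ and $\Lambda$ be bounded, and let the primal and dual local error bounds hold at $\bar v\in\ri\V$ and $\bar x\in\ri\Lambda$, with constants $\kappa_P$ and $\kappa_D$. Then $\mlog<\infty$. If both solutions are unique, then $\mlog\le c_*\sqrt{\kappa_P\kappa_D}$.
\end{corollary}

On the relative boundary of $\Sol$, a weaker estimate survives.

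\begin{proposition}\label{prop:holder}
Suppose that $\rec\V$ and $\rec\Lambda$ are subspaces, and that $\mu_P$ and $\mu_D$ are finite at $\bar z\in\Sol$. Then $\dist(z,\Sol)\le C\sqrt{\rk(z)}$ for all $z$ near $\bar z$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\subsection{Optimality of the logarithmic bound}

We next show that \eqref{eq:main} cannot be improved for any positive moduli or any finite asymmetries.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\mu_P,\mu_D\in(0,\infty)$ and $a_P,a_D\in\{0\}\cup[1,\infty)$ be given. There is a problem \eqref{eq:P} with $n=2$, $m=4$, and $f_1=0$ that satisfies Assumption~\ref{ass:basic} and has a KKT pair $\bar z$ with these moduli and asymmetries. At this pair both local error bounds hold, and
\[
\mlog=c_*\sqrt{(1+a_P)(1+a_D)\,\mu_P\mu_D}.
\]
In particular, $\M$ is not metrically subregular at $\bar z$.
\end{theorem}

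\begin{proof}
Put $k_P:=(1+a_D)\mu_P$, $k_D:=(1+a_P)\mu_D$, and $\gamma:=\sqrt{k_Pk_D}$. Let $g(t):=c_*\gamma\,t\log(1/|t|)$, with $g(0):=0$.

\emph{Step 1: a convex function on the plane.} For $(p,\xi)\in\R^2$, define
\[
\psi_0(p,\xi):=\max\Bigl\{\tfrac12k_Pp^2,\ \sup_{t\in\R}\bigl[p\,g(t)+\xi t-\tfrac12k_Dt^2\bigr]\Bigr\},\qquad \varphi_0:=\psi_0^*.
\]
The function $\psi_0$ is convex, and it is finite because $g$ grows subquadratically. Also $\psi_0(0,\xi)=\xi^2/(2k_D)$.

For $p\ne0$, choose $\xi=c_*\gamma\,p\log(|p|\sqrt{k_P/k_D})$. For $t\ne0$, put $s:=\log(|p/t|\sqrt{k_P/k_D})$. Since $c_*|s|\le\cosh s$,
\[
p\,g(t)+\xi t=c_*\gamma\,p\,t\,s\le\gamma|pt|\cosh s=\tfrac12k_Pp^2+\tfrac12k_Dt^2.
\]
Hence $\min_\xi\psi_0(p,\xi)=k_Pp^2/2$, and this also holds for $p=0$. Taking conjugates, we obtain for all $y,t\in\R$
\begin{equation}\label{eq:phi0}
\varphi_0(y,0)=\frac{y^2}{2k_P},\qquad \varphi_0(y,t)\ge\tfrac12k_Dt^2=\varphi_0(g(t),t).
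\end{equation}
The inequality comes from restricting the supremum defining $\psi_0^*$ to $p=0$. The last equality then follows from $\psi_0(p,\xi)\ge p\,g(t)+\xi t-k_Dt^2/2$.

\emph{Step 2: the composite problem.} Let $I_0:=\{1\}$ and $I_a:=[0,1+a]$ for $a\ge1$, so that $I_a$ has asymmetry $a$ about $1$. Put $I:=I_{a_P}$ and $J:=I_{a_D}$, and define
\begin{align*}
\chi(y_1,y_2,y_3)&:=\delta_I(y_2)+\sup_{p,\xi}\{py_1+\xi y_3-y_2\psi_0(p,\xi)\},\\
f_2(y)&:=\sigma_J\bigl(y_4+\chi(y_1,y_2,y_3)\bigr),
\end{align*}
where $\sigma_J(+\infty):=+\infty$. The function $\chi$ is closed and convex. It equals $y_2\varphi_0(y_1/y_2,y_3/y_2)$ for $0<y_2\in I$, and $\delta_{\{0\}}(y_1,y_3)$ for $0=y_2\in I$. The function $\sigma_J$ is finite, convex, and nondecreasing on $\R$, and tends to $+\infty$ at $+\infty$. Therefore $f_2$ is proper, closed, and convex. Take $f_1=0$, $b=0$, and $Av=(v_1,v_2,0,0)$.

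We read $0/0$ as $0$, and $c/0$ as $+\infty$ for $c>0$. By \eqref{eq:phi0},
\[
F(v)=(1+a_D)\,\chi(v_1,v_2,0)=\frac{v_1^2}{2\mu_Pv_2}+\delta_I(v_2),
\qquad \min_{y_1,y_2}\chi(y_1,y_2,y_3)=\tfrac12\mu_Dy_3^2.
\]
Since $f_1^*=\delta_{\{0\}}$, the dual objective is infinite unless $x_1=x_2=0$. Maximizing first over $y_4$ in the definition of $f_2^*$, we find
\[
d(0,0,x_3,x_4)=\delta_J(x_4)+\sup_{y_3}\bigl\{x_3y_3-\tfrac12x_4\mu_Dy_3^2\bigr\}=\frac{x_3^2}{2\mu_Dx_4}+\delta_J(x_4).
\]
Thus Assumption~\ref{ass:basic} holds, $\V=\{0\}\times I$, and $\Lambda=\{(0,0,0)\}\times J$.

Let $\bar v=(0,1)$ and $\bar x=(0,0,0,1)$. The asymmetries are $a_P$ and $a_D$. On $\dom F$ we have $\dist(v,\V)=|v_1|$, and $r_F(v)=(1+o(1))|v_1|/\mu_P$ as $v\to\bar v$. Similarly, on $\dom d$ we have $\dist(x,\Lambda)=|x_3|$, and $r_D(x)=(1+o(1))|x_3|/\mu_D$ as $x\to\bar x$. Outside the domains these residuals are infinite. The moduli are therefore $\mu_P$ and $\mu_D$. The primal local error bound follows from Proposition~\ref{prop:basic}(ii).

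\emph{Step 3: points with small residual.} For small $t>0$, put $\beta:=k_Dt^2/2$ and
\[
v^t:=(g(t),1),\qquad x^t:=(0,-\beta,k_Dt,1),\qquad y^t:=(g(t),1,t,-\beta).
\]
Using $1\in J$, and then $(p,\xi)=(0,k_Dt)$ in the definition of $\chi$, we get for every $y\in\R^4$
\[
f_2(y)\ge y_4+\chi(y_1,y_2,y_3)\ge y_4+k_Dt\,y_3-\beta y_2=\ip{x^t}y.
\]
At $y=y^t$ both ends are zero, by \eqref{eq:phi0}. Hence $y^t\in\partial f_2^*(x^t)$, and
\[
\rk(v^t,x^t)^2\le\|A^\top x^t\|^2+\|Av^t-y^t\|^2=t^2+2\beta^2=(1+o(1))\,t^2.
\]
On the other hand, $(v^t,x^t)\to\bar z$ as $t\downarrow0$, and $\dist((v^t,x^t),\Sol)\ge g(t)=c_*\gamma\,t\log(1/t)$. It follows that $\mlog\ge c_*\gamma$. Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

\begin{remark}
Take $a_P=a_D=0$ in this construction. Then $F$ and $d$ are strongly convex: each is a quadratic restricted to a line. Replacing $\psi_0$ by $k_Pp^2/2+\xi^2/(2k_D)$ leaves $F$ and $d$ unchanged, but makes the graph of $\M$ affine, so that $\M$ becomes metrically subregular. Hence no condition on $F$ and $d$ alone can characterize KKT metric subregularity for general convex data.

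In the same example, the best constant in the primal local error bound is $\kappa_P=1+\mu_P$. Letting $\mu_P\to\infty$ shows that $c_*$ is optimal in Corollary~\ref{cor:bounded} as well.
\end{remark}

Two elementary examples show that neither the relative interior condition nor the recession condition can be omitted.

\begin{example}
Let $n=1$, $m=2$, $f_1=0$, $b=0$, and $Av=(v,0)$.

(a) Take $f_2(y)=\max\{0,y_1^2+y_2\}$. Then $F(v)=v^2$ and $d=\delta_{\{0\}\times[0,1]}$, so both local error bounds hold. The multiplier $\bar x=0$ lies on the relative boundary of $\Lambda$. Since $(v,-v^2)\in\partial f_2^*(0)$, we have $\rk(v,0)\le v^2$, whereas $\dist((v,0),\Sol)=|v|$. Thus the exponent $1/2$ in Proposition~\ref{prop:holder} is optimal.

(b) Let $f_2$ be the indicator of $\{y:y_1^{2k}+y_2\le0\}$, where $k\ge2$ is an integer. Then $F=\delta_{\{0\}}$, $r_P(v)=-v$, and $d=\delta_{\{0\}\times[0,\infty)}$. Both local error bounds hold, and $\bar x=(0,1)\in\ri\Lambda$. For $x=(2kv^{2k-1},1)\in\partial f_2(v,-v^{2k})$, we have $\rk(v,x)=O(|v|^{2k-1})$ and $\dist((v,x),\Sol)\ge|v|$. Without the recession condition, therefore, no H\"older exponent is valid for all problems.
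\end{example}

\subsection{Equivalence results}

The logarithm cannot occur in just one of the two variables, as the next theorem shows.

\begin{theorem}\label{thm:onesided}
Let $\bar z$ be balanced. The following statements are equivalent.
\begin{enumerate}
\item $\M$ is metrically subregular at $\bar z$.
\item $\mu_D<\infty$, and $\dist(v,\V)\le C\,\rk(v,x)$ for all $(v,x)$ near $\bar z$.
\item $\mu_P<\infty$, and $\dist(x,\Lambda)\le C\,\rk(v,x)$ for all $(v,x)$ near $\bar z$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

We now give two structural conditions that exclude the logarithm. The second uses polynomially bounded o-minimal structures \cite{vdDM}. It holds, for example, when $f_2$ is semialgebraic and $f_1$ is semialgebraic or real analytic.

\begin{corollary}\label{cor:equiv}
Let $\bar z$ be balanced, and assume one of the following conditions.
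\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $A$ has full row rank.
\item The restrictions of $f_1$ and $f_2$ to some balls around $\bar v$ and $A\bar v+b$ are definable in a common polynomially bounded o-minimal structure on the real field.
\end{enumerate}
Then $\M$ is metrically subregular at $\bar z$ if and only if the primal and dual local error bounds hold at $\bar v$ and $\bar x$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:necessity}. Assume that both local error bounds hold.

(a) We use the residual comparison of \cite[Proposition 3.12(i)]{LL}, whose proof is short. Let $(p,x)\in\partial\varphi(v,u)$ and $\hat v:=v+A^\dagger u$, where $A^\dagger$ is the pseudoinverse. Then $A\hat v=Av+u$, so $A^\top x\in\partial G(\hat v)$ and $\hat v=\prox_G(\hat v+A^\top x)$. Nonexpansiveness of $\prox_G$ gives $\|r_P(v)\|\le\|p\|+2\|A^\dagger u\|$. Thus $\|r_P(v)\|\le C\,\rk(v,x)$, and statement (ii) of Theorem~\ref{thm:onesided} holds.

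(b) For a small $\epsilon>0$ and $0<s<\epsilon$, put
\[
\zeta(s):=\sup\bigl\{\|(v^\perp,x^\perp)\|:\ \|(v,x)\|\le\epsilon,\ (p,x)\in\partial\varphi(v,u),\ \|(p,u)\|\le s\bigr\}.
\]
By convexity, the subgradient inequality need only be tested in a fixed ball around the origin on which $\varphi$ is definable. Hence $\zeta$ is definable. By \cite[4.12]{vdDM}, a definable function in such a structure either vanishes near $0$ or is asymptotic to $cs^\lambda$ as $s\downarrow0$, with $c\ne0$ and $\lambda\in\R$. Theorem~\ref{thm:main} gives $\zeta(s)\le K\omega(s)$, which forces $\lambda\ge1$ in the second case. In both cases $\zeta(s)\le Cs$ for small $s$. By \eqref{eq:res} and Lemma~\ref{lem:geometry}(i), this is metric subregularity.
\end{proof}

Part (a) contains \cite[Corollary 3.20]{LL}. The two one-sided equivalences of \cite{LL} also apply at points that are not balanced, and they are not consequences of our results. The rank condition in (a) is the weakest possible, in the following sense.

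\begin{proposition}\label{prop:matrices}
Fix $A\in\R^{m\times n}$. The equivalence in Corollary~\ref{cor:equiv} holds for all admissible $f_1,f_2,b$ and all balanced solutions if and only if $A=0$ or $A$ has full row rank.
\end{proposition}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\section{Applications}\label{sec:app}

We first describe a model class in which the geometric hypothesis is easy to check. We then turn the logarithmic bound into a convergence rate.

\subsection{Regularized models with an analysis operator}

Consider
\begin{equation}\label{eq:analysis}
\min_{v\in\R^n}\;\ell(Bv)+R(Av+b),
\end{equation}
where $\ell$ is convex, differentiable, and level-bounded, $R$ is a norm, and the matrices $A$ and $B$ are arbitrary. We take $f_1=\ell\circ B$ and $f_2=R$.

\begin{proposition}\label{prop:analysis}
Problem \eqref{eq:analysis} satisfies Assumption~\ref{ass:basic}, and every $\bar z\in\ri\Sol$ is balanced. At such a point, the two local error bounds imply $\mlog<\infty$. If $\ell$ and $R$ are semialgebraic, they are together equivalent to metric subregularity of $\M$ at $\bar z$.
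\end{proposition}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

\begin{example}
With a least-squares loss, the semialgebraic case covers isotropic total-variation reconstruction, the overlapping group Lasso, and nuclear-norm regularization of Hankel matrices. There $A$ is a discrete gradient, a duplication operator, or the Hankel embedding, and it typically has more rows than columns. If $B$ also has a nontrivial kernel, this splitting has neither full row rank nor strong convexity.
\end{example}

\subsection{Convergence of primal--dual proximal methods}

The operator $T(v,x):=\bigl(\nabla f_1(v)+A^\top x,\ \partial f_2^*(x)-Av-b\bigr)$ is maximal monotone, and $\dist(0,T(z))=\rk(z)$. For a symmetric positive definite matrix $H$, consider the iteration
\begin{equation}\label{eq:ppa}
0\in T(z^{k+1})+H(z^{k+1}-z^k).
\end{equation}
It includes the proximal method of multipliers, as well as the primal--dual hybrid gradient method with stepsizes satisfying $\tau\sigma\|A\|^2<1$ \cite{HY}. By \cite[Theorem 1]{Rock76}, applied in the inner product defined by $H$, the iterates converge to a point of $\Sol$.

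\begin{proposition}\label{prop:rate}
Suppose that the limit $\bar z$ of \eqref{eq:ppa} is balanced and that $\mu_P$ and $\mu_D$ are finite there. Then there are $c,C>0$ such that
\[
\|z^k-\bar z\|\le C\exp(-c\,k^{1/3})\qquad\text{for all }k.
\]
In particular, this holds from every starting point if both problems have unique solutions and satisfy their local error bounds.
\end{proposition}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

We do not claim that the exponent $1/3$ is optimal.

\section{Conclusion}\label{sec:concl}

At a balanced solution, the primal and dual local error bounds are necessary for KKT metric subregularity, and they are sufficient up to one logarithmic factor. The worst-case coefficient of this factor is exactly $c_*\sqrt{(1+a_P)(1+a_D)\mu_P\mu_D}$. The logarithm disappears for matrices of full row rank and for polynomially bounded definable data. In the remaining cases, the bound still makes primal--dual proximal methods converge to such a solution faster than any inverse power of the iteration count.

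\appendix

\section{Proofs in Section~\ref{sec:prelim}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) If $y\in\partial G(v)$, then $v=\prox_G(v+y)$, so $\|r_P(v)\|\le\|\nabla f_1(v)+y\|$. Since $\partial F=\nabla f_1+\partial G$, this gives $\|r_P(v)\|\le r_F(v)$.

(ii) Let $L$ be a local Lipschitz constant of $\nabla f_1$, and let $\kappa>\mu_P$. The point $w:=v+r_P(v)$ tends to $\bar v$ as $v\to\bar v$, and $\nabla f_1(w)-\nabla f_1(v)-r_P(v)\in\partial F(w)$. For $v$ near $\bar v$, it follows that
\[
\dist(v,\V)\le\|r_P(v)\|+\kappa\,r_F(w)\le\bigl(1+\kappa(1+L)\bigr)\|r_P(v)\|.
\]

(iii) Let $v_0\in\B(\bar v,\rho)\cap\dom F$ and $\tau>0$. The points $v_{k+1}:=\prox_{\tau F}(v_k)$ stay in $\B(\bar v,\rho)$ by nonexpansiveness. Put $D_k:=\dist(v_k,\V)$ and $s_k:=\|v_k-v_{k+1}\|$. Since $(v_k-v_{k+1})/\tau\in\partial F(v_{k+1})$,
\[
D_{k+1}\le\kappa s_k/\tau,\qquad F(v_k)-F(v_{k+1})\ge s_k^2/\tau.
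\]
In particular, $s_k\to0$ and $D_k\to0$. From $D_k\le D_{k+1}+s_k$ we obtain
\[
D_k^2-D_{k+1}^2\le2D_{k+1}s_k+s_k^2\le(2\kappa+\tau)\bigl(F(v_k)-F(v_{k+1})\bigr).
\]
Summing over $k$ gives $D_0^2\le(2\kappa+\tau)(F(v_0)-\min F)$. Now let $\tau\downarrow0$. The argument applies to any proper closed convex function with a minimizer, and so to $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
We may take $y=0$. If $\Omega$ is a subspace, the asymmetry is zero. If $-\Omega\subseteq a\Omega$ for some $a<1$, then $-\Omega\subseteq\Omega$, so $\Omega=-\Omega$ and $a^{-1}\Omega\subseteq\Omega$. Thus $\Omega$ is a symmetric convex cone, that is, a subspace. This proves the first assertion.

Suppose that $-\Omega\subseteq a\Omega$ for some $a>0$. Then $-\rec\Omega\subseteq\rec\Omega$. Also, every segment in $\Omega$ ending at $0$ can be prolonged beyond $0$, so $0\in\ri\Omega$ by \cite[Theorem 6.4]{Rock70}.

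Conversely, let $0\in\ri\Omega$, and let $L:=\rec\Omega$ be a subspace. Then $\Omega=L+\Omega_0$, where $\Omega_0:=\Omega\cap L^\perp$ is compact by \cite[Theorem 8.4]{Rock70}. The set $-\Omega_0$ is a bounded subset of $\spn\Omega$, so it lies in $a\Omega$ for large $a$. Hence $-\Omega\subseteq L+a\Omega=a\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
By Proposition~\ref{prop:asym}, for small $\rho$ we have $\B(0,2\rho)\cap\spn\V\subseteq\V$ and $\B(0,2\rho)\cap\spn\Lambda\subseteq\Lambda$. This gives (i) and, with \eqref{eq:support}, also (ii). In the situation of (iii), the Fenchel--Young equality yields
\[
\varphi(v,u)+\psi(p,x)=\ip pv+\ip xu\le\|(p,u)\|\,\|(v^\perp,x^\perp)\|+\rho\|p^\parallel\|+\rho\|u^\parallel\|.
\]
By (ii), the last two terms add up to at most half of the left-hand side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
The function $\pi$ is convex and nonnegative, and $\pi(0)=0$. A vector $x$ lies in $\partial\pi(0)$ if and only if $\varphi(v,u)\ge\ip xu$ on $\B(0,\rho)\times\R^m$. By convexity this inequality then holds everywhere, which means that $\psi(0,x)=0$. Thus $\partial\pi(0)=\Lambda$.

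Consequently, $y\in\rec\Lambda$ if and only if $t\ip yu\le\pi(u)$ for all $t>0$ and all $u$. So $\rec\Lambda$ is the normal cone to $\dom\pi$ at $0$. As this cone is a subspace, every hyperplane supporting $\dom\pi$ at $0$ contains $\dom\pi$. Hence $0\in\ri\dom\pi$ by \cite[Theorem 11.6]{Rock70}. If $\varphi(v,u)<\infty$, then $\pi(\theta u)\le\varphi(\theta v,\theta u)<\infty$ for small $\theta>0$, so $u\in U$.

By \cite[Theorem 23.4]{Rock70}, the directional derivative $\pi'(0;\cdot)$ equals $\sigma_\Lambda$. It is finite, and hence continuous, on $U$. By homogeneity, $\sigma_\Lambda\le C\|\cdot\|$ on $U$. For small $\tau$, the functions $w\mapsto\pi(\tau w)/\tau$ are continuous on the unit sphere of $U$, and they decrease to $\sigma_\Lambda$ as $\tau\downarrow0$. By Dini's theorem the convergence is uniform, which gives the last assertion.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}\label{app:B}

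\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let the hypothesis hold on $\B(0,2\epsilon)$. Take $\|v\|\le\epsilon$ and $u\in\R^m$, and put $s:=\sqrt{\varphi(v,u)}$. If $s>\epsilon$, then $\dist(v,\V)\le\|v\|\le s$.

Otherwise let $(v',u'):=\prox_\varphi(v,u)$ and $(p,x):=(v-v',u-u')\in\partial\varphi(v',u')$. The subgradient inequality gives $s^2\ge\varphi(v',u')+\|(p,x)\|^2$, so $\|(p,x)\|\le s$. Therefore $\|(v',x)\|\le2\epsilon$, and $\rk(v',x)\le\|(p,u-x)\|\le\|u\|+s$ by \eqref{eq:res}. Hence
\[
\dist(v,\V)\le\|p\|+\dist(v',\V)\le s+\kappa(\|u\|+s),
\]
which proves \eqref{eq:Plin}.

Now take $u=0$ and a point $v\in\B(0,\epsilon)$ with $r_F(v)<\infty$. By \eqref{eq:Plin} and the subgradient inequality, $\dist^2(v,\V)\le CF(v)\le C\,r_F(v)\dist(v,\V)$. Thus $\mu_P<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Lemma~\ref{lem:linear} gives $\mu_P,\mu_D<\infty$, together with \eqref{eq:Plin} and \eqref{eq:Dlin}. The case of a Lipschitz gradient follows from Proposition~\ref{prop:basic}(ii).

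Let $\bar z$ be balanced. Take $\rho\le\epsilon$ as in Lemma~\ref{lem:geometry}, and take $\pi,U,\tau$ from Lemma~\ref{lem:value}. The convex set $\dom f_2-\rge A$ lies between $\dom\pi$ and $U$, so its relative interior contains $0$. Therefore $\rge A$ meets $\ri\dom f_2$, and $\partial G=A^\top\partial f_2(A\cdot)$; see \cite[Corollary 6.6.2 and Theorem 23.9]{Rock70}.

Let $v$ be near $0$, and put $p:=-r_P(v)$ and $u:=Ar_P(v)$. The definition of $r_P$ gives $p-\nabla f_1(v)\in\partial G(v+r_P(v))$. By the chain rule, there is $x$ with $(p,x)\in\partial\varphi(v,u)$. Since $\dom\varphi\subseteq\R^n\times U$, we may replace $x$ by its projection onto $U$.

We claim that $x$ stays bounded as $v\to0$. If $x\ne0$, put $w:=\tau x/\|x\|$. The subgradient inequality at a point attaining $\pi(w)$ gives
\[
C\ge\pi(w)\ge-2\rho\|p\|+(\tau-\|u\|)\|x\|.
\]
Since $(p,u)\to0$, the claim follows. Hence there is a fixed $\theta\in(0,1]$ with $\|\theta x\|\le\rho$ for all $v$ near $0$. Applying \eqref{eq:Dlin} to $(\theta p,\theta x)$ and using $\psi(\theta p,\theta x)\le\theta\psi(p,x)$, we get
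\[
\|x^\perp\|\le C\bigl(\|p\|+\sqrt{\psi(p,x)}\bigr).
\]

Every $x'\in\Lambda$ satisfies $A^\top x'=-\nabla f_1(0)=0$. Since $u\in\rge A$, we have $u^\parallel=0$, and Lemma~\ref{lem:geometry}(iii) applies. Put $D:=\|(v^\perp,x^\perp)\|$ and $r:=\|(p,u)\|$. The last display and \eqref{eq:Plin} give $D\le C(r+\sqrt{rD})$, and hence $D\le Cr$. Therefore $\dist(v,\V)\le D\le C\|r_P(v)\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Take $\pi,U,\tau$ from Lemma~\ref{lem:value}, and put $\eta:=\kappa\tau/4$. The case $u=0$ is the hypothesis, so let $u\ne0$. Then $w:=-\tau u/\|u\|$ belongs to $U$. Choose $v_w\in\B(0,\rho)$ with $\varphi(v_w,w)=\pi(w)$, and set
\[
\theta:=\frac{\|u\|}{\tau+\|u\|}\le\frac{\|u\|}\tau,\qquad v':=(1-\theta)v+\theta v_w\in\B(0,\rho).
\]
Since $(1-\theta)u+\theta w=0$, convexity gives
\[
F(v')\le\varphi(v,u)+\theta\pi(w)\le\varphi(v,u)+\sigma_\Lambda(-u)+\tfrac12\rho\|u\|.
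\]
Moreover, $\|v-v'\|\le2\rho\|u\|/\tau$. The distance function is $1$-Lipschitz and $\dist(v,\V)\le\eta$, so
\[
\dist^2(v,\V)\le\dist^2(v',\V)+2\eta\|v-v'\|\le2\kappa F(v')+\kappa\rho\|u\|.
\]
The two displays together prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
(i) Put $\kappa:=k_P/(1+a_D)>\mu_P$. For small $\rho$, Lemma~\ref{lem:geometry} applies, and Proposition~\ref{prop:basic}(iii) supplies the growth hypothesis of Lemma~\ref{lem:penalty}. For $(v,u)\in\dom\varphi$, the definition of $a_D$ and \eqref{eq:support} give
\[
\sigma_\Lambda(-u)\le a_D\,\sigma_\Lambda(u)\le a_D\,\varphi(v,u).
\]
By Lemma~\ref{lem:penalty}, there is therefore $\eta\in(0,\rho]$ such that
\[
\|v^\perp\|^2\le2k_P\bigl(\varphi(v,u)+\rho\|u\|\bigr)\qquad(\|v\|\le\rho,\ \|v^\perp\|\le\eta,\ u\in\R^m).
\]
If $\|v\|\le\rho$ and $\|v^\perp\|>\eta$, apply this to $(1-\theta)(v^\parallel,0)+\theta(v,u)$ with $\theta:=\eta/\|v^\perp\|$. Since $\varphi(v^\parallel,0)=0$, convexity gives $\eta^2\le2k_P\theta(\varphi(v,u)+\rho\|u\|)$. Taking the infimum over $u$ in both cases proves the first inequality in (i). The second follows because $\min\{\|v^\perp\|,\eta\}\ge(\eta/\rho)\|v^\perp\|$.

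(ii) By symmetry, and after decreasing $\eta$, we also have
\begin{equation}\label{eq:dualpen}
\|x^\perp\|\min\{\|x^\perp\|,\eta\}\le2k_D\bigl(\psi(p,x)+\rho\|p\|\bigr)\qquad(\|x\|\le\rho,\ p\in\R^n).
\end{equation}
The convex function $(v,w)\mapsto\delta_{\B(0,\rho)}(v)+\rho\|w-u\|$ is continuous at $0\in\dom\varphi$. Fenchel's duality theorem \cite[Theorem 31.1]{Rock70} therefore yields
\[
\min_{\|v\|\le\rho,\ w}\{\varphi(v,w)+\rho\|w-u\|\}=\sup_{\|x\|\le\rho,\ p}\{\ip xu-\psi(p,x)-\rho\|p\|\}.
\]
The minimum is attained by closedness and coercivity. Since $u=u^\perp$, we have $\ip xu\le\|x^\perp\|\|u\|$. By \eqref{eq:dualpen}, the supremum is at most
\[
\sup_{s\ge0}\Bigl\{s\|u\|-\frac{s\min\{s,\eta\}}{2k_D}\Bigr\}.
\]
For $s\le\eta$, the expression in braces is at most $k_D\|u\|^2/2$. For $s>\eta$ it is nonpositive, because $\|u\|\le\eta/(2k_D)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
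By Proposition~\ref{prop:basic}(iii), Lemma~\ref{lem:penalty} and its dual version apply. By Lemma~\ref{lem:value} and symmetry, $\sigma_\Lambda(-u)\le C\|u\|$ on $\dom\varphi$ and $\sigma_\V(-p)\le C\|p\|$ on $\dom\psi$. Hence, for $(v,x)$ near $0$ and $(p,x)\in\partial\varphi(v,u)$,
\[
\dist^2((v,x),\Sol)\le C\bigl(\varphi(v,u)+\psi(p,x)+\|(p,u)\|\bigr).
\]
Finally, $\varphi(v,u)+\psi(p,x)=\ip pv+\ip xu\le C\|(p,u)\|$, and \eqref{eq:res} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
Statement (i) implies (ii) and (iii) by Lemma~\ref{lem:linear}. By symmetry, it remains to show that (ii) implies (i).

Under (ii), Lemma~\ref{lem:linear} gives \eqref{eq:Plin} and $\mu_P<\infty$. Apply Lemmas~\ref{lem:geometry} and~\ref{lem:Phi} with $\rho\le\epsilon$, and put $\theta:=\eta/(2k_D\rho)\le1/k_D$. We first prove \eqref{eq:Dlin}. Let $(p,x)\in\dom\psi$ with $\|x\|\le\rho$, and suppose that $s:=\|x^\perp\|>0$. Lemma~\ref{lem:Phi}(ii), applied to $u:=\theta x^\perp$, gives $v\in\B(0,\rho)$ and $w$ with
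\[
\varphi(v,w)+\rho\|w-u\|\le\tfrac12k_D\theta^2s^2\le\tfrac12\theta s^2.
\]
In particular $\|w\|\le Cs$, and so $\|v^\perp\|\le Cs$ by \eqref{eq:Plin}. Fenchel's inequality and Lemma~\ref{lem:geometry}(ii) now give
\begin{align*}
\psi(p,x)&\ge\ip pv+\ip xw-\varphi(v,w)\\
&\ge-Cs\|p\|-\rho\|p^\parallel\|+\theta s^2-\rho\|w-u\|-\varphi(v,w)\\
&\ge-Cs\|p\|-\tfrac12\psi(p,x)+\tfrac12\theta s^2.
\end{align*}
Thus $s^2\le C(s\|p\|+\psi(p,x))$, which implies \eqref{eq:Dlin} for $\|x\|\le\rho$.

Now let $z\in\B(0,\rho)$ have finite residual $r:=\rk(z)$, and put $D:=\dist(z,\Sol)$. By \eqref{eq:res}, \eqref{eq:Plin}, \eqref{eq:Dlin}, and Lemma~\ref{lem:geometry}(iii), we have $D\le C(r+\sqrt{rD})$. Hence $D\le Cr$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrices}]
Full row rank is covered by Corollary~\ref{cor:equiv}. If $A=0$, then $\rk(v,x)^2=\|r_P(v)\|^2+r_D(x)^2$, and the equivalence is immediate.

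Suppose that $A$ has rank $k$ with $1\le k<m$. Write $A=L_1A_0L_2$, where $L_1,L_2$ are invertible and $A_0v=(v_1,\dots,v_k,0,\dots,0)$. Take $g$ and $\varphi_0$ from the proof of Theorem~\ref{thm:sharp}, with $k_P=k_D=1$. Consider the problem with matrix $A_0$, $b=0$, and
\[
f_1(v)=\frac12\sum_{i>k}v_i^2,\qquad f_2(y)=\varphi_0(y_1,y_m)+\frac12\sum_{1<i<m}y_i^2.
\]
Its objectives are $F(v)=\frac12\|v\|^2$ and $d(x)=\frac12\|x\|^2+\delta_{\{0\}}(x_1,\dots,x_k)$. Thus $\Sol=\{0\}$, and both moduli are finite. Let $e_i$ denote the coordinate vectors. By \eqref{eq:phi0}, $te_m\in\partial f_2(g(t)e_1+te_m)$, so $\rk(g(t)e_1,te_m)\le t$ for $t>0$. Since $g(t)/t\to\infty$ as $t\downarrow0$, metric subregularity fails.

Now use the data $f_1\circ L_2$, $f_2\circ L_1^{-1}$, and $A$. The objectives become $F(L_2v)$ and $d(L_1^\top x)$, and the KKT mapping becomes $\operatorname{diag}(L_2^\top,L_1)\,\M(L_2v,L_1^\top x)$. Uniqueness of the solutions, finiteness of the moduli, and failure of subregularity are all preserved. The primal local error bound holds by Proposition~\ref{prop:basic}(ii).
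\end{proof}

\section{Proofs in Section~\ref{sec:app}}\label{app:C}

\begin{proof}[Proof of Proposition~\ref{prop:analysis}]
The function $(s,y)\mapsto\ell(s)+R(y+b)$ is continuous and level-bounded. Its minimizers over the range of $v\mapsto(Bv,Av)$ form a nonempty compact convex set, and $\V$ is the preimage of this set. Hence $\V\ne\emptyset$ and $\rec\V=\ker A\cap\ker B$. Since $R$ is finite, the sum and chain rules produce a KKT pair, so Assumption~\ref{ass:basic} holds. The set $\Lambda$ lies in $\dom R^*$, the unit ball of the dual norm, and is therefore bounded. The conclusions follow from Proposition~\ref{prop:asym}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:equiv}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $\|z\|_H:=\ip z{Hz}^{1/2}$, and let $D_k$ be the distance from $z^k$ to $\Sol$ in this norm. Monotonicity of $T$ gives
\[
\|z^{k+1}-z\|_H^2+\|z^{k+1}-z^k\|_H^2\le\|z^k-z\|_H^2\qquad(z\in\Sol).
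\]
Consequently, $D_{k+1}^2+\|z^{k+1}-z^k\|_H^2\le D_k^2$ and $\|z^k-\bar z\|_H\le2D_k$. We may assume that $D_k>0$ for all $k$, since otherwise the sequence is eventually constant. Put $\lambda_k:=\log(1/D_k)$, which is nondecreasing and tends to $\infty$.

By Theorem~\ref{thm:main}, there is $K>0$ with $D_k\le K\omega(\rk(z^k))$ for large $k$. For large $k$ we also have $K\omega\bigl(D_k/(2K\lambda_k)\bigr)<D_k$. As $\omega$ is increasing, $\rk(z^k)\ge D_k/(2K\lambda_k)$. On the other hand, \eqref{eq:ppa} gives $\rk(z^{k+1})\le C\|z^{k+1}-z^k\|_H$. Hence there is $c_1>0$ such that, for large $k$,
\[
D_{k+1}^2\bigl(1+c_1\lambda_{k+1}^{-2}\bigr)\le D_k^2.
\]
Taking logarithms gives $\lambda_{k+1}-\lambda_k\ge\frac14c_1\lambda_{k+1}^{-2}$ for large $k$, and so
\[
\lambda_{k+1}^3-\lambda_k^3\ge\lambda_{k+1}^2(\lambda_{k+1}-\lambda_k)\ge\tfrac14c_1.
\]
Thus $\lambda_k\ge c\,k^{1/3}$ for some $c>0$ and all large $k$, which proves the estimate.
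\end{proof}

\end{document}
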